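\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Irr}{\operatorname{Irr}}
\newcommand{\wt}{\widetilde}

\title{Completeness of the Selective $G$-Bispectrum:\\ A Short Proof, One Row at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A good invariant of a signal on a group $G$ forgets the position of the signal and nothing else. The $G$-Bispectrum has this property for signals with invertible Fourier coefficients, but it has $|G|^2$ entries. Mataigne, Mathe, Sanborn, Hillar and Miolane showed that $\mathcal{O}(|G|)$ entries suffice for commutative, dihedral, octahedral and full octahedral groups, treating each family separately. We give one short argument for all of them. A row of the $G$-Bispectrum yields a convolution equation for the quotient of two signals, and solving it shows that the quotient is a group element. The proof uses Fourier inversion and averaging over a normal subgroup, and never decomposes a tensor product. It also saves one coefficient in the dihedral and octahedral cases, and shows that one coefficient per irreducible representation suffices on every finite group.
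\end{abstract}

\section{Introduction}

Rotating an image or a molecule changes its coordinates without changing what it is. In a group-equivariant network, such an object is described by real signals on a finite group $G$, and the rotation becomes a translation of these signals. One then looks for features that are \emph{complete}: two signals should have the same features exactly when one is a translate of the other.

\paragraph{Selective $G$-Bispectrum}
The $G$-Bispectrum is a table of matrices indexed by pairs of irreducible representations (irreps). Kakarala \cite{kakarala92,kakarala12} proved that the whole table is complete for signals with invertible Fourier coefficients. A small part of it was known to suffice for cyclic groups and products of two of them \cite{giannakis,kakarala09}, and Sanborn and Miolane \cite[Appendix~F]{sanborn} proposed a selection for non-commutative groups. The main theorem of Mataigne et al.\ \cite{mataigne} is that $\mathcal{O}(|G|)$ scalars suffice for all commutative and dihedral groups and for the two octahedral groups. The recent library \cite{mathe} builds on this result.

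\paragraph{Limitations of the existing proof}
The proof in \cite{mataigne}, the only one we know of, recovers the Fourier coefficients one after another. On a non-commutative group this involves two tasks. The first is to find which irreps occur in which tensor products, by character sums or Kronecker tables. The second is to deal with the starting Fourier coefficient, which is only found up to an orthogonal matrix: one must show that this matrix comes from $G$. For dihedral groups that step is referred to \cite{kakarala92}, and for the octahedral groups the proof is given as a sketch.

\medskip\noindent\textbf{Contributions.} We replace the recursion by a single division in the group algebra.
\begin{itemize}[leftmargin=*]
\item We give a self-contained proof of the theorem of \cite{mataigne}, under the same hypotheses. It consists of Proposition~\ref{prop:row} and Appendices~\ref{app:lift}--\ref{app:noncomm}. It needs no Clebsch--Gordan matrices, Kronecker tables or duality theorem, and it does not use the completeness of the full $G$-Bispectrum.
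\item The same proof covers every finite group, and it uses one coefficient fewer than \cite{mataigne} for the dihedral and octahedral groups.
\item As complements, we give an explicit reconstruction (Appendix~\ref{app:explicit}) and check the particular lists of coefficients chosen in \cite{mataigne} (Appendix~\ref{app:lists}).
\end{itemize}

\section{Background: Group Algebra and $G$-Bispectrum}

Throughout, $G$ is a finite group with identity $e$. Representations are complex and unitary, $\Irr(G)$ contains one irrep from each equivalence class, and $\rho_0$ is the trivial irrep.

\paragraph{The group algebra}
A \emph{signal} is a function $\Theta:G\to\R$, identified with $\sum_g\Theta(g)g\in\R[G]$. The product in $\R[G]$ is convolution, and the \emph{translates} of $\Theta$ are the products $h\Theta$ with $h\in G$. Each representation $\pi$ extends to an algebra homomorphism by $\pi(\Theta)=\sum_g\Theta(g)\pi(g)$. The Fourier coefficient $\mathcal{F}(\Theta)_\pi$ of \cite{mataigne} is $\pi(\Theta)^\dagger$. We use two textbook facts \cite{serre}.
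\begin{itemize}[leftmargin=*]
\item \emph{Fourier inversion.} The map $f\mapsto(\sigma(f))_{\sigma\in\Irr(G)}$ is an isomorphism from $\C[G]$ onto the product of the corresponding full matrix algebras.
\item \emph{Averaging.} If $N$ is a normal subgroup and $\sigma$ is an irrep, then $\frac1{|N|}\sum_{n\in N}\sigma(n)$ equals $I$ if $\sigma$ is trivial on $N$, and $0$ otherwise. Indeed, it projects onto the $N$-fixed vectors, which form a $G$-invariant subspace.
\end{itemize}
A signal is \emph{nonsingular} if $\sigma(\Theta)$ is invertible for every irrep $\sigma$. Equivalently, $\Theta$ is invertible in $\C[G]$. The inverse of a real element is real, since its complex conjugate is also an inverse.

\paragraph{The $G$-Bispectrum}
We write the coefficients in a form that does not refer to the decomposition of $\rho\otimes\sigma$.
\begin{definition}
The \emph{bispectral coefficient} of $\Theta$ at a pair of irreps $(\rho,\sigma)$ is
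\begin{equation}\label{eq:beta}
\beta(\Theta)_{\rho,\sigma}=\big[\rho(\Theta)\otimes\sigma(\Theta)\big]^\dagger\,(\rho\otimes\sigma)(\Theta),
\quad\text{where }(\rho\otimes\sigma)(\Theta)=\sum_{g\in G}\Theta(g)\,\rho(g)\otimes\sigma(g).
\end{equation}
\end{definition}
Block-diagonalizing the last factor gives the formula used in \cite{mataigne}. From \eqref{eq:beta} we read off that $\beta(\Theta)_{\rho_0,\rho_0}=(\sum_g\Theta(g))^3$, that $\beta(h)_{\rho,\sigma}=I$ for $h\in G$, and that
\begin{equation}\label{eq:product}
\beta(a\Theta)_{\rho,\sigma}=\big[\rho(\Theta)\otimes\sigma(\Theta)\big]^\dagger\,\beta(a)_{\rho,\sigma}\,(\rho\otimes\sigma)(\Theta)
\qquad\text{for all }a\in\R[G].
\end{equation}
In particular, translates have the same coefficients.

\paragraph{The skew spectrum}
Fix an irrep $\rho$. Its \emph{row} is the family $(\beta(\Theta)_{\rho,\sigma})_{\sigma\in\Irr(G)}$. Inserting $\sigma(\Theta)^\dagger=\sum_h\Theta(h)\sigma(h^{-1})$ in \eqref{eq:beta} and setting $x=h^{-1}g$ gives
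\begin{equation}\label{eq:row}
\beta(\Theta)_{\rho,\sigma}=\sum_{x\in G}R_\Theta(x)\otimes\sigma(x),
\qquad
R_\Theta(x):=\rho(\Theta)^\dagger\sum_{g\in G}\Theta(gx^{-1})\,\Theta(g)\,\rho(g).
\end{equation}
By Fourier inversion, applied entry by entry, the row and the function $R_\Theta$ determine each other. Up to conventions, $R_\Theta$ is the component at $\rho$ of Kondor's skew spectrum \cite{kondor}. Replacing $g$ by $gx$ in its definition gives a form of the classical symmetry of the triple correlation:
\begin{equation}\label{eq:sym}
R_\Theta(x)=R_\Theta(x^{-1})\,\rho(x).
\end{equation}

\section{Method: Selecting Truncated Rows}

\paragraph{Truncated rows}
Let $N$ be a normal subgroup on which the irrep $\rho$ is nontrivial. The associated \emph{truncated row} is the set of pairs
\[
S(\rho,N):=\{(\rho,\sigma):\ \sigma\in\Irr(G)\text{ is nontrivial on }N\}.
\]
Because of the symmetry \eqref{eq:sym}, the truncation loses nothing.

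\begin{proposition}\label{prop:row}
For any signal $\Theta$, the coefficients indexed by $S(\rho,N)$ determine the whole row of $\rho$.
\end{proposition}
\begin{proof}
Write $R_\Theta=A+D$, where $A(x)$ is the mean of $R_\Theta$ over the coset $xN$. By \eqref{eq:row} and averaging, $\sum_xD(x)\otimes\sigma(x)$ equals $\beta(\Theta)_{\rho,\sigma}$ if $\sigma$ is nontrivial on $N$, and $0$ otherwise. Hence $D$ is known. Since $N$ is normal, $A(y^{-1})=A(x^{-1})$ for $y\in xN$, so summing \eqref{eq:sym} over $xN$ gives
\[
|N|\,A(x)=\sum_{y\in xN}D(y^{-1})\rho(y)+A(x^{-1})\,\rho(x)\sum_{n\in N}\rho(n).
\]
The last sum is zero by averaging. Hence $A$ is known as well.
\end{proof}

For dihedral and octahedral groups we will select $(\rho_0,\rho_0)$ and a single truncated row. For an arbitrary group, Algorithm~\ref{alg:select} takes one truncated row from each of a sequence of quotients. As usual, irreps of $G/N$ are identified with the irreps of $G$ that are trivial on $N$.

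\begin{algorithm}[ht]
\caption{Selection by truncated rows on a finite group $G$}\label{alg:select}
\begin{algorithmic}[1]
\STATE Set $H\leftarrow G$ and $S\leftarrow\{(\rho_0,\rho_0)\}$.
\WHILE{$H$ is nontrivial}
\STATE Choose a minimal nontrivial normal subgroup $N$ of $H$, and an irrep $\rho$ of $H$ that is nontrivial on $N$ (one exists by Fourier inversion).
\STATE Add to $S$ the truncated row $S(\rho,N)$ of $H$, and set $H\leftarrow H/N$.
\ENDWHILE
\STATE \textbf{Return} $S$.
\end{algorithmic}
\end{algorithm}

\paragraph{Completeness and inversion}
A set $S$ of pairs is \emph{complete} if, whenever a nonsingular signal $\Theta$ and a signal $\wt\Theta$ have the same coefficients on $S$, the signal $\wt\Theta$ is a translate of $\Theta$. Thus every real solution of the equations indexed by $S$ is a correct reconstruction, and the $G$-Bispectrum can be inverted from $|S|$ coefficients. We do not assume that $\wt\Theta$ is nonsingular.

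\section{Theory: Completeness of Truncated Rows}

\paragraph{Known Theorems}
The statement to be reproved gathers the three new theorems of \cite[Section~4]{mataigne}.

\begin{theorem}[\cite{mataigne}]\label{thm:source}
There are complete sets consisting of at most
\begin{enumerate}[label=(\roman*)]
\item $|G|$ scalar coefficients, if $G$ is commutative;
\item $\lfloor\frac{n-1}2\rfloor+2$ coefficients, or $5+16\lfloor\frac{n-1}2\rfloor$ scalars, for the dihedral group $D_n$ of order $2n$, $n\ge3$;\footnote{As in the proof in \cite{mataigne}, $D_1$ and $D_2$ are treated under (i). The count of two coefficients cannot hold for $D_2$, since two real polynomials cannot define a finite-to-one map on an open subset of $\R^4$.}
\item $4$ coefficients, or $172$ scalars, for the octahedral group $O$, and $6$ coefficients, or $334$ scalars, for the full octahedral group $FO$.
\end{enumerate}
\end{theorem}

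For the \emph{full} $G$-Bispectrum there are two standard arguments. One compares two signals through the quotient of their Fourier transforms and then applies Tannaka--Krein duality \cite{kakarala92,kakarala12,smach}. The other decomposes the third moment tensor by Jennrich's simultaneous diagonalization \cite{perry,bandeira,edidin}. Our proof begins with the quotient, as the first does. The reconstruction in Appendix~\ref{app:explicit} borrows from the second.

\paragraph{New Theorems}
For a normal subgroup $K$, let $\Theta_K\in\R[G/K]$ be the signal obtained by summing $\Theta$ over each coset of $K$. The map $\Theta\mapsto\Theta_K$ is an algebra homomorphism. Everything follows from the fact that one truncated row lifts completeness from $G/K$ to $G$.

\begin{theorem}[Lifting]\label{thm:lift}
Let $N$ and $K$ be normal subgroups of $G$, and let $\rho$ be an irrep that is nontrivial on $N$ and injective on $K$. Suppose that a nonsingular signal $\Theta$ and a signal $\wt\Theta$ have the same coefficients on $S(\rho,N)$. If $\wt\Theta_K$ is a translate of $\Theta_K$, then $\wt\Theta$ is a translate of $\Theta$.
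\end{theorem}

The proof is in Appendix~\ref{app:lift}. The choice $K=N$ gives the commutative case, and at no extra cost all finite groups (Appendix~\ref{app:comm}).

\begin{theorem}\label{thm:all}
For every finite group $G$, Algorithm~\ref{alg:select} returns a complete set of $|\Irr(G)|$ pairs. If $G$ is commutative, these index $|G|$ scalar coefficients.
\end{theorem}

The choice $K=G$ gives the remaining cases (Appendix~\ref{app:noncomm}).

\begin{theorem}\label{thm:dihedral}
For $n\ge3$, the group $D_n$ has a complete set of $\lfloor\frac{n-1}2\rfloor+1$ coefficients, containing $1+16\lfloor\frac{n-1}2\rfloor$ scalars.
\end{theorem}

\begin{theorem}\label{thm:octa}
The group $O$ has a complete set of $3$ coefficients, containing $163$ scalars. The group $FO$ has a complete set of $5$ coefficients, containing $325$ scalars.
\end{theorem}

Theorems~\ref{thm:all}--\ref{thm:octa} imply Theorem~\ref{thm:source}. The saving arises because the pair $(\rho_0,\rho)$, which starts the recursion in \cite{mataigne}, is made redundant by Proposition~\ref{prop:row}.

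\section{Conclusion and Future Work}

The completeness results of \cite{mataigne} are instances of one lifting theorem, which needs only an irrep and two normal subgroups as input. Two questions are left open. On a general group, Algorithm~\ref{alg:select} keeps at most $d^2|G|$ scalars, where $d$ is the largest dimension of an irrep, and we do not know whether the factor $d^2$ can be replaced by a constant. Also, our results concern exact data, and we have not studied stability under noise.

\appendix

\section{Completeness: lifting from a quotient}\label{app:lift}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
After translating $\wt\Theta$, we may assume that $\wt\Theta_K=\Theta_K$. Put $a=\wt\Theta\,\Theta^{-1}\in\R[G]$ and $U=\rho(a)$. Then $a_K$ is the identity of $\R[G/K]$, and we must show that $a\in G$.

By Proposition~\ref{prop:row}, the signals $a\Theta$ and $\Theta$ have the same row at $\rho$. The outer factors in \eqref{eq:product} are invertible because $\Theta$ is, so $\beta(a)_{\rho,\sigma}=I$ for every $\sigma$. By \eqref{eq:row},
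\[
\sum_{g\in G}a(gx^{-1})\,M(g)=\begin{cases}I&\text{if }x=e,\\0&\text{otherwise,}\end{cases}
\qquad\text{where }M(g):=a(g)\,U^\dagger\rho(g).
\]
The left side is a convolution. With $a^*(g):=a(g^{-1})$, the equation says that the entries of $M$ satisfy $a^*M_{ij}=\delta_{ij}\,e$ in $\C[G]$. Taking $i=j$ shows that $a^*$ is invertible. Its inverse $b$ is real and $M_{ij}=\delta_{ij}\,b$, that is,
\begin{equation}\label{eq:key}
a(g)\,U^\dagger\rho(g)=b(g)\,I\qquad\text{for all }g\in G.
\end{equation}

Since $a_K$ is the identity, so are $(a^*)_K$ and its inverse $b_K$. In particular $\sum_gb(g)=1$, and summing \eqref{eq:key} over $G$ gives $U^\dagger U=I$. If $a(g)=0$, then $b(g)=0$. If $a(g)\ne0$, then the unitary matrix $U^\dagger\rho(g)$ is a real multiple of $I$, so
\[
\rho(g)=\pm U\quad\text{and}\quad b(g)=\pm a(g),\qquad\text{with the same sign.}
\]
Let $C$ be a coset of $K$. As $\rho$ is injective on $C$, each sign occurs at most once in $C$. Let $p$ and $q$ be the values of $a$ at the points of $C$ with sign $+$ and $-$, taken to be $0$ if there is no such point. Then
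\[
p+q=a_K(C)=b_K(C)=p-q.
\]
Hence $q=0$ and $p=a_K(C)$, which is $1$ for $C=K$ and $0$ otherwise. So $a$ equals $1$ at one point of $G$ and vanishes elsewhere.
\end{proof}

\section{Completeness: commutative and general groups}\label{app:comm}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We use induction on $|G|$. For the trivial group, $\beta(\Theta)_{\rho_0,\rho_0}=\Theta(e)^3$ determines $\Theta$. Otherwise, let $N$ and $\rho$ be the first choices made by Algorithm~\ref{alg:select}. By minimality of $N$, the normal subgroup $N\cap\ker\rho$ is trivial.

The rest of the run is a run for $G/N$, so by induction it selects a complete set of $|\Irr(G/N)|$ pairs for $G/N$. We have $\pi(\Theta_N)=\pi(\Theta)$ for every representation $\pi$ of $G/N$. Hence $\Theta_N$ is nonsingular, and the coefficients of $\Theta$ at these pairs determine $\Theta_N$ up to translation. Theorem~\ref{thm:lift} with $K=N$ now gives completeness. The first truncated row has $|\Irr(G)|-|\Irr(G/N)|$ pairs, which gives the count. Finally, a commutative group has $|G|$ irreps, all of dimension one.
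\end{proof}

\section{Completeness: dihedral and octahedral groups}\label{app:noncomm}

Let $\rho$ be a faithful irrep and let $N\neq\{e\}$ be normal. The coefficient at $(\rho_0,\rho_0)$ determines $\Theta_G=\sum_g\Theta(g)$. Theorem~\ref{thm:lift} with $K=G$ therefore shows that
\[
\{(\rho_0,\rho_0)\}\cup S(\rho,N)\quad\text{is complete.}
\]
We take for $\rho$ the defining representation by symmetries of the polygon or the octahedron, which is faithful and irreducible. It remains to choose $N$ and count, using the standard lists of irreps \cite[Chapter~5]{serre}.

\begin{proof}[Proof of Theorem~\ref{thm:dihedral}]
Let $N$ be the commutator subgroup, which is nontrivial for $n\ge3$. The irreps nontrivial on $N$ are those of dimension greater than one, namely the $\lfloor\frac{n-1}2\rfloor$ irreps of dimension two. Each contributes a $4\times4$ coefficient.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:octa}]
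The irreps of $O\cong S_4$ have dimensions $1,1,2,3,3$. Let $N$ be its normal subgroup of order four. The first three irreps are those of $O/N\cong S_3$, so $S(\rho,N)$ indexes two $9\times9$ coefficients. For $FO=O\times\{\pm I\}$ we use the same $N$. Its irreps are the two extensions of each irrep of $O$, so there are four such coefficients. The totals are $1+2\cdot81=163$ and $1+4\cdot81=325$ scalars.
\end{proof}

This ends the proof of Theorem~\ref{thm:source}. The last two appendices are complements.

\section{Explicit inversion}\label{app:explicit}

The lifting step can be carried out by linear algebra. In the setting of Theorem~\ref{thm:lift}, suppose we know the coefficients of $\Theta$ on $S(\rho,N)$ and a translate of $\Theta_K$. Replacing $\Theta$ by a translate, we may assume that we know $\Theta_K$ itself. The proof of Proposition~\ref{prop:row} computes $R_\Theta$, and so the whole row. Write $F=\rho(\Theta)^\dagger$.

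\paragraph{A finite list containing $F$}
We adapt Jennrich's method \cite{perry,bandeira,edidin} to one row. For a real-linear, real-valued functional $\lambda$ on matrices, define a $G\times G$ matrix by
\[
B_\lambda(x,y):=\lambda\big(R_\Theta(x^{-1}y)\,\rho(y)^\dagger\big)=\sum_{h\in G}\Theta(hx)\,\Theta(hy)\,\lambda(F\rho(h)).
\]
The equality is \eqref{eq:row} with $g=hy$. Thus $B_\lambda=X\operatorname{diag}_h\big(\lambda(F\rho(h))\big)X^\top$, where $X(x,h)=\Theta(hx)$. The columns of $X$ are the translates of $\Theta$, so $X$ is invertible. Choose a functional $\mu$ with $B_\mu$ invertible, which excludes only finitely many hyperplanes. Then
\[
B_\lambda B_\mu^{-1}=X\operatorname{diag}_h\!\left(\frac{\lambda(F\rho(h))}{\mu(F\rho(h))}\right)X^{-1}.
\]
Let $\lambda$ run over the real and imaginary parts of the matrix entries. The joint eigenvalues of these commuting matrices give the matrices $F\rho(h)/\mu(F\rho(h))$, one of which is a nonzero real multiple of $F$. The norm of $F$ is known from $FF^\dagger=\beta(\Theta)_{\rho,\rho_0}/\sum_g\Theta(g)$. Rescaling to this norm, with both signs, gives at most $2|G|$ candidates, among them $F$.

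\paragraph{From $F$ to $\Theta$}
Here we use the recursion of \cite{kakarala09,sanborn,mataigne}. We know $\sigma(\Theta)$ for all $\sigma\in\Irr(G/K)$. Whenever $\sigma(\Theta)$ is known, the identity
\[
(\rho\otimes\sigma)(\Theta)=\big[F\otimes\sigma(\Theta)^\dagger\big]^{-1}\beta(\Theta)_{\rho,\sigma}
\]
gives $\tau(\Theta)$ for every irrep $\tau$ in $\rho\otimes\sigma$. All irreps are reached, as in Burnside's theorem on tensor powers. Indeed, the entries of the representations $\rho^{\otimes k}\otimes\sigma$, for $k\ge0$ and $\sigma\in\Irr(G/K)$, span a unital algebra of functions on $G$. It separates points because $K\cap\ker\rho=\{e\}$, so it contains every function on the finite set $G$.

Run this recursion for each candidate, discarding any that meets a singular matrix, and apply Fourier inversion. Return any output that is real and matches both $\Theta_K$ and the given coefficients. The candidate $F$ passes this test, and by Theorem~\ref{thm:lift} every output that passes is a translate of $\Theta$. One such step inverts the selections of Theorems~\ref{thm:dihedral} and~\ref{thm:octa}. One step per quotient inverts that of Theorem~\ref{thm:all}.

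\section{The original lists of coefficients}\label{app:lists}

For $D_n$ and $O$, the lists in \cite{mataigne} consist of a set from Appendix~\ref{app:noncomm} and the extra pair $(\rho_0,\rho)$, so they are complete. The other two lists differ from ours, and we check them directly.

By \eqref{eq:product}, it suffices to show that a real $a$ with $\beta(a)_{\rho,\sigma}=I$ on the list lies in $G$. The pair $(\rho_0,\rho_0)$ gives $\rho_0(a)=1$. A pair $(\rho_0,\rho)$ then makes $\rho(a)$ unitary. Once $\rho(a)$ and $\sigma(a)$ are unitary, the pair $(\rho,\sigma)$ gives
\begin{equation}\label{eq:mult}
(\rho\otimes\sigma)(a)=\rho(a)\otimes\sigma(a).
\end{equation}

\paragraph{Commutative groups}
Index the characters by $k\in\bigoplus_l\mathbb{Z}/n_l\mathbb{Z}$, with $n_l\ge2$ and standard generators $e_l$, and put $u_k=\rho_k(a)$. The list consists of $(0,0)$, the pairs $(0,e_l)$, the pairs $(e_l,te_l)$ for $1\le t\le n_l-2$, and the pairs $(te_l,k)$ for $1\le t<n_l$ and $k\neq0$ supported on the first $l-1$ coordinates. Hence $|u_{e_l}|=1$, and \eqref{eq:mult} gives $u_k=\prod_lu_{e_l}^{k_l}$ for $0\le k_l<n_l$. Since $a$ is real, $u_{e_l}^{n_l-1}=u_{-e_l}=\overline{u_{e_l}}$, so $u_{e_l}^{n_l}=1$. Thus there is $h\in G$ with $u_k=\rho_k(h)$ for all $k$, and $a=h$.

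\paragraph{Full octahedral group}
In the numbering of \cite{mataigne}, the list is $(0,0)$, $(0,6)$, $(6,6)$, $(1,2)$, $(1,6)$, $(1,7)$. Here $\rho_6$ is a faithful irrep of dimension three, so in a suitable basis its image is the group of all signed permutation matrices. The matrix $U=\rho_6(a)$ is real orthogonal. By \eqref{eq:mult},
\[
UYU^\top=\sum_ga(g)\,\rho_6(g)\,Y\rho_6(g)^\top\qquad\text{for every $3\times3$ matrix }Y.
\]
Conjugation by $U$ therefore preserves diagonal matrices, so $U$ is a signed permutation matrix $\rho_6(h)$. If $a$ and $h$ agree at both members of a listed pair, then by \eqref{eq:mult} they agree at every irrep in the tensor product. By the Kronecker table in \cite{mataigne}, the last four pairs give in turn $\rho_1,\rho_2,\rho_3$, then $\rho_4$, then $\rho_5,\rho_7,\rho_8$, and then $\rho_9$. Hence $a=h$.

\begin{remark}
A list can reach every irrep through tensor products without being complete, so Theorem~\ref{thm:all} does not follow from a search of the Kronecker table alone. For $D_5$, with $\rho_1$ the defining representation, the pairs $(\rho_0,\rho_0)$, $(\rho_0,\rho_1)$, $(\rho_1,\rho_1)$ reach all four irreps. These irreps are real, and both they and the decomposition of $\rho_1\otimes\rho_1$ extend to $\mathrm{O}(2)$. Every $U\in\mathrm{O}(2)$ thus defines a real signal $a$ by $\sigma(a)=\sigma(U)$ for all $\sigma$, and all these signals have $\beta(a)=I$ at the three pairs.
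\end{remark}

\end{document}
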